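# EVERY EDGE MUST BE ASKED: A SHORT PROOF OF THE QUADRATIC LOWER BOUND FOR NOISY APPROVAL QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy approval answers can establish that one lottery is acceptable long before they reveal which other lotteries are. Anonymous (2026) made this precise: conservatively learning the acceptance sets of $n$ agents over $m$ alternatives takes $\Omega_\beta(nm^2\lambda^{-2}\rho^{-2\beta}\log(1/\delta))$ queries, even when a good common lottery is supplied. We give a simpler proof. In our hard instance, every agent accepts every lottery. Yet quadratically many edges of the simplex could each be rejected by an arbitrarily small amount, and only queries inside an edge can rule this out. The interiors of the edges are disjoint, so their costs add. The proof needs no tuned constants, covers a wider parameter range, and gives a constant independent of $\beta$. We also shorten the proofs of the upper bounds for exact and robust consensus.

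## 1 INTRODUCTION

Suppose an evaluator is shown two options many times. Her verdicts on the first look like fair coin flips, and she approves the second slightly more often than not. Does she accept their equal mixture? She does if the first option meets her requirement exactly and the second exceeds it. She does not if the second meets it exactly and the first falls short by a tiny amount. When we know only a lower bound on her reliability, both explanations fit the answers.

Mixing in a third option does not help, since that option may cover the tiny shortfall. Only mixtures of the original two options settle the question. With $m$ options, the same doubt can arise for about $m^2/4$ pairs at once, and each pair needs its own queries.

We turn this observation into a proof of Theorem 4.4 of Anonymous (2026), which we call the *source paper*. We treat that theorem as its main result: it is the quadratic bound announced in the abstract, and the only row of the summary table that is tight, up to logarithms, jointly in all parameters. We also prove the other four theorems of its Sections 3 and 4.

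### 1.1 Contributions

**Learning acceptable choices.** We prove the quadratic lower bound with independent responses, known thresholds, a supplied common lottery, and arbitrary descriptions of the output sets (Section 3). The whole proof is Appendix B together with the standard likelihood inequality in Lemma A.1, which we also prove. The source paper's central step bounds the information that one query gives about many overlapping comparison instances. Our construction removes the overlap in the limit, so this step disappears. Table 1 compares the arguments.

**Exact and robust agreement.** The source paper obtains exact consensus by querying between possible turning points and proving a separation lemma for those queries. We show that neither is needed. For robust consensus, one identity replaces its classification of polytope vertices (Section 4).

Table 1: The two proofs of the quadratic lower bound.

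| | **Source paper** | **This paper** |
|---|---|---|
| Reference instance | rejects a thin layer | accepts everything |
| Small parameters | $a=\frac{\rho}{100(m/2)^{1/\beta}}$, $b=\frac{a(1-4\rho)}{400\rho}$ | $t\downarrow0$ |
| Why costs add | two cases, two majority arguments, and a bound on probability mass | open edges are disjoint |
| Range | even $m\ge4$, $\rho\le1/16$, $\delta<1/4$ | $m\ge3$, $\rho<1/2$, $\delta<1/2$ |
| Supplied margin | $1/4$ | $1/2$ |
| Constant | depends on $\beta$ | absolute |

### 1.2 Related Work

**Learning acceptable lotteries.** Choo et al. (2026) introduced the noiseless problem and the reconstruction from edges used in Appendix C.1. Teh & Goldberg (2026) minimize violations and allow noise bounded away from $1/2$. The near-threshold problem is due to the source paper, whose proof of the quadratic bound is the only earlier one we know.

We keep its plan of splitting the alternatives into two groups and using one comparison for each edge between them. We also follow it in letting an oracle be more accurate than required. Its Theorem G.2 confines information to single vertices, and its Proposition H.2 uses a vanishing perturbation. Our additional step is a perturbation at two scales that confines information to one open edge.

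**Lower bounds for adaptive queries.** Comparing a trivial concept with many concepts that differ from it on disjoint sets is classical (Angluin, 1988). Hanneke et al. (2026, Proposition 1.7) use the all-accepting halfspace in this way, cutting off one vertex of a cube at a time. A simplex has only $m$ vertices, and a halfspace cannot remove the interior of an edge while keeping both ends. Our argument therefore has to use the noise. The statistical step, including passage to a limit of comparison instances, is standard for bandits (Kaufmann et al., 2016; Garivier et al., 2019).

## 2 MODEL AND PRELIMINARIES

We use the source paper's model. The agents are $N=[n]=\{1,\dots,n\}$. A *lottery* is a point of the simplex $\Delta=\{\mathbf x\in\mathbb R^m_{\ge0}:\sum_jx_j=1\}$, whose vertices $\mathbf e_j$ are the *pure lotteries*. For $d\ne k$, the lotteries $\mathbf x_{d,k}(\alpha)=(1-\alpha)\mathbf e_d+\alpha\mathbf e_k$ with $0\le\alpha\le1$ form an *edge*. Those with $0<\alpha<1$ form the *open edge* $I_{d,k}$.

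Agent $i$ has unknown utilities $u_i\in[0,1]^m$ and threshold $\tau_i\in(0,1]$. Her *margin* is $g_i(\mathbf x)=\langle u_i,\mathbf x\rangle-\tau_i$. For $\rho\in(0,1]$, put

$$A_i=\{\mathbf x\in\Delta:g_i(\mathbf x)\ge0\},\qquad A_i^{\pm\rho}=\{\mathbf x\in\Delta:g_i(\mathbf x)\ge\pm\rho\}.$$

She *accepts* the lotteries in $A_i$. Any function $\sum_jc_jx_j$ with all $|c_j|\le1/2$ is a margin with threshold $1/2$: take utilities $c_j+1/2$.

**Learning and consensus objectives.** An *inner approximation* is a set $\widehat A_i$ with $A_i^{+\rho}\subseteq\widehat A_i\subseteq A_i$. A consensus algorithm must return a lottery in $\bigcap_iA_i$ or NULL. In *exact consensus*, NULL is correct only if $\bigcap_iA_i=\varnothing$. In *$\rho$-robust consensus*, it is correct only if $\bigcap_iA_i^{+\rho}=\varnothing$. In particular, NULL is forced when $\bigcap_iA_i^{-\rho}=\varnothing$.

**Finite precision.** An instance has *$\varepsilon$-precision* if $Q=1/\varepsilon$ is an integer and all utilities and thresholds are multiples of $\varepsilon$. We assume this only for exact consensus.

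### 2.1 Noisy Queries

A query $(i,\mathbf x)$ returns a bit. Fix known $\lambda\in(0,1/4]$ and $\beta>0$. An oracle is *admissible* for near-threshold noise if, given the history and the algorithm's random seed, the mean of that bit is

$$\ge\tfrac12+\lambda g_i(\mathbf x)^\beta\ \text{ when }g_i(\mathbf x)\ge0,\qquad \le\tfrac12-\lambda|g_i(\mathbf x)|^\beta\ \text{ when }g_i(\mathbf x)<0.$$

It has *independent responses* if it uses fresh randomness for each answer, with a mean depending only on the query.

An algorithm is *$(1-\delta)$-correct* if it returns a correct output with probability at least $1-\delta$ for every instance and admissible oracle. We write $T$ for its query count. Its *worst-case expected query complexity* is the supremum of $\mathbb E[T]$ over instances and admissible oracles. Finally,

$$\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$

## 3 LEARNING INNER APPROXIMATIONS UNDER NEAR-THRESHOLD NOISE

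The returned sets may be described in any way. We ask only that membership of each fixed lottery be a measurable function of the completed run.

**Theorem 3.1.** *Let $n\ge1$, $m\ge3$, and $\rho,\delta\in(0,1/2)$. Every $(1-\delta)$-correct randomized procedure for learning inner approximations for all agents has worst-case expected query complexity at least*

$$n\left\lfloor\frac{(m-1)^2}{4}\right\rfloor\frac{\mathrm{kl}(1-\delta,\delta)}{4\lambda^2\rho^{2\beta}}.$$

*The bound remains valid if responses are independent, all thresholds are known to be $1/2$, and the procedure is given a lottery with margin $1/2$ for every agent.*

For $m\ge4$, the floor is at least $m(m-2)/4\ge m^2/8$. For $\delta<1/4$, we have $1-\delta\ge\sqrt\delta$, and so

$$\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta.\tag{1}$$

The bound is then at least $\frac1{128}\,nm^2\lambda^{-2}\rho^{-2\beta}\log(1/\delta)$. This gives the source paper's Theorem 4.4 in full.

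The proof follows the opening example. In the reference instance, about half the pure lotteries have margin $0$ and about half have margin just above $\rho$. Take one of each kind, $\mathbf e_d$ and $\mathbf e_k$. A comparison instance gives them margins $-t^2$ and $0$, and gives every other pure lottery margin at least $t$.

For each $t>0$, the comparison rejects all of $I_{d,k}$, including a point that the reference output must contain. However, $t$ dominates $t^2$, so any fixed lottery off the edge is accepted once $t$ is small. The endpoint $\mathbf e_d$ stays rejected, but its answers tend to the fair coin flips seen in the reference instance. In the limit, only queries in $I_{d,k}$ are informative. Appendix B gives the proof.

## 4 EXACT AND ROBUST CONSENSUS

A majority vote can fail at zero margin. Under $\varepsilon$-precision, however, a rejected lottery with denominator at most $1/\varepsilon$ has margin at most $-\varepsilon^2$. A cutoff slightly below $1/2$ therefore decides acceptance at every lottery with such a denominator, including boundary points. The source paper applies this cutoff only to pure lotteries. Applying it throughout lets us run the noiseless search directly, and recovers its Theorem 3.2 with an absolute constant.

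**Theorem 4.1.** *Under $\varepsilon$-precision, for every $\delta\in(0,1)$, exact consensus has a $(1-\delta)$-correct algorithm whose query count on every execution is*

$$O\!\left(nm\lambda^{-2}\varepsilon^{-4\beta}\log\frac2\varepsilon\,\log\frac{2nm\log(2/\varepsilon)}\delta\right).$$

Without finite precision, we use the fact that every lottery is a mixture of edge lotteries having the same margin as itself. It is therefore enough to learn each edge separately. This recovers the source paper's Theorem 4.2 with essentially its algorithm, and shows that Theorem 3.1 is tight up to logarithms for $\delta<1/4$.

**Theorem 4.2.** *For $\rho\in(0,1]$ and $\delta\in(0,1)$, there is a $(1-\delta)$-correct algorithm that learns all inner approximations and solves $\rho$-robust consensus. Its query count on every execution is*

$$O_\beta\!\left(nm^2\lambda^{-2}\rho^{-2\beta}\log\frac2\rho\,\log\frac{4nm^2\log(2/\rho)}\delta\right).$$

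The powers of $\varepsilon$ and $\rho$ are optimal, by the source paper's Theorems 3.3 and 4.3. Their proofs are already short. We include them with the original instances and claim no novelty for them.

**Proposition 4.3.** *Let $n\ge2$, $m=2$, and $\delta\in(0,1/4)$. The worst-case expected query complexity of a $(1-\delta)$-correct algorithm is $\Omega_\beta((n-1)\lambda^{-2}\varepsilon^{-4\beta}\log(1/\delta))$ for exact consensus with precision $\varepsilon\le1/4$. It is $\Omega_\beta((n-1)\lambda^{-2}\rho^{-2\beta}\log(1/\delta))$ for robust consensus with $\rho\le1/10$.*

Appendix C proves these three statements.

## 5 CONCLUSION

The quadratic cost of learning acceptance sets is a count of edges. Querying edges suffices, and on one simple instance about $m^2/4$ edges per agent must each be queried many times. The limit that shortens the proof gives no explicit value of $t$ for a given procedure, whereas the source paper's comparisons are fixed in advance. Neither theorem statement depends on this distinction. The source paper's question of whether robust consensus itself has quadratic cost is not answered here.

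### AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A STATISTICAL FACTS USED IN THE PROOFS

The first fact is Lemma 1 of Kaufmann et al. (2016), written for an arbitrary set of queries. It is the only lemma needed for Theorem 3.1.

**Lemma A.1.** *Run one algorithm against two oracles with independent responses and mean functions $\mu,\mu':N\times\Delta\to[1/4,3/4]$. Let $P,P'$ be the laws of the run, let $\mathbb E$ denote expectation under $P$, and assume $\mathbb E[T]<\infty$. Suppose an event $F\subseteq\{T<\infty\}$, determined by the run, has $P(F)\ge1-\delta$ and $P'(F)\le\delta$, where $0<\delta<1/2$. Then, writing $(i_s,\mathbf x_s)$ for the $s$-th query,*

$$\mathrm{kl}(1-\delta,\delta)\le\mathbb E\sum_{s=1}^T\mathrm{kl}\big(\mu(i_s,\mathbf x_s),\mu'(i_s,\mathbf x_s)\big).$$

*Proof.* Given the seed, let $L$ be the log-likelihood ratio of the observed answers under $P$ against $P'$. It is a sum of $T$ terms of absolute value at most $\log3$, so we may take its expectation term by term. Conditioning each term on the preceding history shows that $\mathbb E[L]$ is the right-hand side.

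Every event $G\subseteq\{T<\infty\}$ determined by the run satisfies $P'(G)=\mathbb E[e^{-L}\mathbf 1_G]$. Jensen's inequality, conditional on $G$, gives

$$\mathbb E[L\mathbf 1_G]\ge P(G)\log\frac{P(G)}{P'(G)},$$

with both sides zero if $P(G)=0$. Add this for $G=F$ and $G=\{T<\infty\}\setminus F$. The second event has probability $1-P(F)$ under $P$ and at most $1-P'(F)$ under $P'$. Hence $\mathbb E[L]\ge\mathrm{kl}(P(F),P'(F))$. This is at least $\mathrm{kl}(1-\delta,\delta)$, because $\mathrm{kl}(a,b)$ increases in $a$ and decreases in $b$ when $a>b$. □

The upper bounds use the source paper's two one-sided tests.

**Lemma A.2.** *Let $\gamma\in(0,1]$, $\eta\in(0,1)$, and $b=\lambda\gamma^\beta$. Let $\overline Y$ be the average of $R=\lceil2b^{-2}\log(1/\eta)\rceil$ answers at $(i,\mathbf x)$. Given the earlier history, each of the following holds with probability at least $1-\eta$:*

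*(i) $\overline Y\ge(1-b)/2$ if $g_i(\mathbf x)\ge0$, and $\overline Y<(1-b)/2$ if $g_i(\mathbf x)\le-\gamma$;*

*(ii) $\overline Y\ge(1+b)/2$ if $g_i(\mathbf x)\ge\gamma$, and $\overline Y<(1+b)/2$ if $g_i(\mathbf x)<0$.*

*Proof.* The average of $R$ bits deviates from the average of their successive conditional means by at least $a>0$, in a specified direction, with probability at most $e^{-2Ra^2}$ (Hoeffding, 1963; Azuma, 1967). In each part at most one hypothesis applies, and failure requires such a deviation with $a=b/2$. □

## B PROOF FOR SECTION 3

*Proof of Theorem 3.1.* **The reference instance.** Fix $\sigma\in(\rho,1/2]$. Split $[m-1]$ as evenly as possible into $D$ and $K$, so that $|D||K|=\lfloor(m-1)^2/4\rfloor$. Give every agent the margin and response mean

$$g(\mathbf x)=\sigma\sum_{j\in K}x_j+\frac{x_m}2,\qquad p(\mathbf x)=\frac12+\lambda g(\mathbf x)^\beta.$$

Responses are independent throughout, and the supplied lottery is $\mathbf e_m$. All expectations refer to this instance. We may assume $\mathbb E[T]<\infty$. Fix $(i,d,k)\in N\times D\times K$, and let $T_{i,d,k}$ count the queries to agent $i$ in $I_{d,k}$.

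**A comparison that rejects the open edge.** For $t\in(0,1/2]$, change only agent $i$, giving her the margin and response mean

$$h_t(\mathbf x)=-t^2x_d+t\!\!\sum_{j\notin\{d,k,m\}}\!\!x_j+\frac{x_m}2,\qquad
p_t=\begin{cases}\frac12+\lambda\max\{g,h_t\}^\beta&\text{where }h_t\ge0,\\[2pt] \frac12-\lambda|h_t|^\beta&\text{where }h_t<0.\end{cases}$$

Both instances have thresholds $1/2$ and margin $1/2$ at $\mathbf e_m$. Both oracles are admissible, with means in $[1/4,3/4]$.

The lottery $\mathbf z=\mathbf x_{d,k}(\rho/\sigma)$ has $g(\mathbf z)=\rho$ and $h_t(\mathbf z)<0$. So the procedure stops with $\mathbf z\in\widehat A_i$ with probability at least $1-\delta$ in the reference instance, and at most $\delta$ in the comparison. By Lemma A.1,

$$\mathrm{kl}(1-\delta,\delta)\le\mathbb E\sum_{s\le T:\,i_s=i}\mathrm{kl}\big(p(\mathbf x_s),p_t(\mathbf x_s)\big).\tag{2}$$

**Only the open edge remains informative.** Fix $\mathbf x$ and let $t\downarrow0$.

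- If $x_d+x_k<1$, then $h_t(\mathbf x)\ge t(1-x_d-x_k)-t^2>0$ for small $t$. Since $h_t(\mathbf x)\to x_m/2\le g(\mathbf x)$, we get $p_t(\mathbf x)\to p(\mathbf x)$.
- At the endpoints, $p_t(\mathbf e_k)=p(\mathbf e_k)$ and $p_t(\mathbf e_d)\to1/2=p(\mathbf e_d)$.
- If $\mathbf x\in I_{d,k}$, then $p_t(\mathbf x)\to1/2$, while $0\le p(\mathbf x)-1/2\le\lambda\sigma^\beta$.

The law in (2) does not depend on $t$, and the sum lies between $0$ and $T\log3$. Dominated convergence therefore applies. Using $\mathrm{kl}(\frac12+b,\frac12)\le4b^2$, which follows from $\log u\le u-1$, we obtain

$$\mathrm{kl}(1-\delta,\delta)\le4\lambda^2\sigma^{2\beta}\,\mathbb E[T_{i,d,k}].$$

**Adding over edges and agents.** The open edges are disjoint, so $T\ge\sum_{i,d,k}T_{i,d,k}$. Thus

$$\mathbb E[T]\ge n|D||K|\,\frac{\mathrm{kl}(1-\delta,\delta)}{4\lambda^2\sigma^{2\beta}}.$$

The worst-case complexity is at least this quantity for every $\sigma\in(\rho,1/2]$. Letting $\sigma\downarrow\rho$ completes the proof. □

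## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

*Proof.* **Labels at small denominators.** Suppose the coordinates of $\mathbf x$ are multiples of $1/q$ for some $q\in[Q]$. Then $g_i(\mathbf x)$ is a multiple of $\varepsilon/q$, so it is nonnegative or at most $-\varepsilon^2$. Lemma A.2(i) with $\gamma=\varepsilon^2$ therefore gives its true *label*, accepted or rejected, with probability at least $1-\eta$.

**These labels determine the acceptance sets.** We follow the reconstruction of Choo et al. (2026). Fix $i$, write $c_j=g_i(\mathbf e_j)$, and label the pure lotteries. If their labels agree, $A_i$ is $\Delta$ or $\varnothing$.

Otherwise, consider a pair with $c_d<0\le c_k$. The lottery $\mathbf x_{d,k}(\alpha)$ is accepted exactly when $\alpha\ge\alpha^*=|c_d|/(c_k-c_d)$. Since $c_k-c_d\le1$, the number $\alpha^*$ is one of the at most $Q^2$ fractions in $(0,1]$ with denominator at most $Q$. Binary search among these fractions finds it with $O(\log(2/\varepsilon))$ labels. This gives the ratio $c_k/|c_d|=1/\alpha^*-1$.

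Fix one rejected $d$ and find this ratio for every accepted $k$. If all ratios vanish, $A_i$ consists of the lotteries supported on accepted alternatives. If not, fix $k$ with $c_k>0$ and find the ratio for every other rejected $d$. We then know $(c_1,\dots,c_m)$ up to a positive factor, and hence know $A_i$.

**Counting queries.** All agents together need at most $B=O(nm\log(2/\varepsilon))$ labels, even if some labels are wrong. Obtain each with $\eta=\delta/B$, and return NULL if a step is undefined. With probability at least $1-\delta$, all labels are correct, and intersecting the recovered sets solves exact consensus. The query count is at most $B\lceil2\lambda^{-2}\varepsilon^{-4\beta}\log(B/\delta)\rceil$. □

### C.2 Proof of Theorem 4.2

*Proof.* Put $L=\lceil\log_2(2/\rho)\rceil$ and $B=n(m+m^2L)$. Use Lemma A.2(ii) with $\gamma=\rho/2$ and $\eta=\delta/B$, and say that a lottery *passes* if $\overline Y\ge(1+b)/2$.

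For each agent $i$, test all pure lotteries. Bisect each edge with exactly one passing endpoint $L$ times, always keeping one failing end and one passing end. Let $\widehat A_i$ be the convex hull of the lotteries that passed.

There are at most $B$ tests, which gives the query bound. With probability at least $1-\delta$, all passing lotteries are accepted and all failing lotteries have margin below $\rho/2$. Assume this event. Then $\widehat A_i\subseteq A_i$, and $\widehat A_i$ contains every pure lottery of margin at least $\rho$.

**Lotteries on edges.** If both endpoints pass, the edge lies in $\widehat A_i$. If both fail, it misses $A_i^{+\rho}$. Otherwise, parametrize it from the failing endpoint and let $[\alpha^-,\alpha^+]$ be the final interval, of length at most $\rho/2$. The margin is below $\rho/2$ on $[0,\alpha^-]$ and has slope at most $1$, so it is below $\rho$ on $[0,\alpha^+]$. The remaining segment $[\alpha^+,1]$ lies in $\widehat A_i$. Thus $\widehat A_i$ contains every edge lottery of margin at least $\rho$.

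**All other lotteries.** We use the two-point decomposition familiar from Skorokhod embedding (see Kallenberg, 2002). Given $\mathbf x\in A_i^{+\rho}$, put $f_j=g_i(\mathbf e_j)-g_i(\mathbf x)$ and $Z=\sum_{f_k>0}x_kf_k=-\sum_{f_d<0}x_df_d$. Comparing coordinates gives

$$\mathbf x=\sum_{f_j=0}x_j\mathbf e_j+\sum_{f_d<0<f_k}\frac{x_dx_k}{Z}\,(f_k\mathbf e_d-f_d\mathbf e_k),$$

where the second sum is omitted if $Z=0$. Each term is a nonnegative multiple of a pure or edge lottery with margin $g_i(\mathbf x)\ge\rho$. The multipliers sum to one because $\mathbf x\in\Delta$. Hence $\mathbf x\in\widehat A_i$.

Every $\widehat A_i$ is therefore an inner approximation. Returning a point of $\bigcap_i\widehat A_i$, or NULL if there is none, solves robust consensus. □

### C.3 Proof of Proposition 4.3

*Proof.* Write $\alpha=x_2$. In the reference instance, agent 1 has margin $g_1$ and all others have margin $g$. Comparison $i\ge2$ changes agent $i$'s margin to $h$.

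| | $g_1$ | $g$ | $h$ | $H$ | $w$ |
|---|---|---|---|---|---|
| Exact | $\varepsilon-\alpha$ | $\alpha-\varepsilon$ | $(1-\varepsilon)\alpha-\varepsilon$ | $[\varepsilon,\frac\varepsilon{1-\varepsilon})$ | $2\varepsilon^2$ |
| Robust | $\frac12-\alpha$ | $\alpha-\frac12+2\rho$ | $\alpha-\frac12-3\rho$ | $[\frac12-2\rho,\frac12+3\rho)$ | $5\rho$ |

The margin $c-\alpha$ comes from utilities $(1,0)$ and threshold $1-c$. The margin $a\alpha-c$ comes from utilities $(0,a)$ and threshold $c$. So the instances are valid, and those in the first row have $\varepsilon$-precision.

A lottery must be returned in the reference instance, as witnessed by $\alpha=\varepsilon$ or $\alpha=1/2-\rho$. No comparison has a common accepted lottery. The labels under $g$ and $h$ differ exactly on $H$, where $|g|,|h|\le w$.

Let agents $i\ge2$ answer correctly with probability $1/2+b$ on $H$, where $b=\lambda w^\beta$. Let all other answers be correct with probability $3/4$, with independent responses throughout. These oracles are admissible, and

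$$\mathrm{kl}(\tfrac12+b,\tfrac12-b)=2b\log\frac{1+2b}{1-2b}\le\frac{8b^2}{1-2b}\le16b^2.$$

We may assume $\mathbb E[T]<\infty$ in the reference instance. Apply Lemma A.1 and (1) to the event of returning a lottery. Each agent $i\ge2$ then receives at least $\log(1/\delta)/(64\lambda^2w^{2\beta})$ expected queries in that instance. Summing over $i$ proves both bounds. □
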